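# Isometry with a VC Class is Not Sufficient for Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract—We construct a countable concept class and a convex class of distributions for which probably approximately correct (PAC) learning is impossible, although the problem is isometric, for all the distributions at once, to a problem of Vapnik–Chervonenkis (VC) dimension two. For every $k$, the joint laws of $k$ concepts also coincide with those of a VC class. Thus no condition on distances, or on joint laws of bounded order, can hold for all VC classes and also imply learnability. The dimension two is optimal. We also show that a comparison of distances guarantees learnability of countable classes exactly when the class used for comparison has finite Littlestone dimension.**

**Index Terms—PAC learning, class of distributions, metric entropy, VC dimension, Littlestone dimension.**

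## I. Introduction

Fix a measurable space $(\mathscr X,\mathscr B)$. A *problem* $(\mathscr C,\mathscr P)$ consists of a concept class $\mathscr C\subset\mathscr B$ and a class $\mathscr P$ of probability measures. We call it countable if $\mathscr C$ is countable. The learner sees the data $\mathscr D_n(c)=((X_i,I_c(X_i)))_{i\le n}$, where the $X_i$ are independent with law $P$, and both $P\in\mathscr P$ and $c\in\mathscr C$ are unknown. Write $d_P(c_1,c_2)=P(c_1\triangle c_2)$. The problem is *PAC learnable* if for all $\epsilon,\delta>0$ some sample size $n$ and some measurable $\mathscr C$-valued rule $T^n$ achieve

$$\Pr\{d_P(c,T^n(\mathscr D_n(c)))>\epsilon\}<\delta\qquad\text{for all }P\in\mathscr P,\ c\in\mathscr C. \tag{1}$$

Let $N(\epsilon,\mathscr C,P)$ be the least number of $d_P$-balls of radius $\epsilon$ that cover $\mathscr C$. Benedek and Itai [1] proved that the condition

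$$\sup_{P\in\mathscr P}N(\epsilon,\mathscr C,P)<\infty\qquad\text{for all }\epsilon>0 \tag{2}$$

characterizes learnability under a single measure, and conjectured that it does so for every $\mathscr P$. It does for the class of all measures, subject to measurability conditions [2], and for classes that are totally bounded in total variation [3]. Dudley, Kulkarni, Richardson, and Zeitouni [4] refuted the conjecture. Hopkins, Kane, Lovett, and Mahajan [5] gave a counterexample that also admits a weak form of density estimation. Related separations appear in [6], [7], and a certain finitary type of characterization is excluded in [8].

The examples of [4], [5] have covering numbers exponential in $1/\epsilon$. By contrast, Haussler [9] showed that a class of VC dimension $d$ contains at most

$$e(d+1)(2e/\epsilon)^d \tag{3}$$

concepts at mutual $d_P$-distance greater than $\epsilon$, for any $P$ and $0<\epsilon\le1$. One might therefore hope to replace (2) by a finer condition on the pseudometrics $d_P$ that implies learnability and still holds for VC classes. We show that there is no such condition.

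Let $\mathscr H$ be a concept class on some measurable space. An *isometric model* of $(\mathscr C,\mathscr P)$ in $\mathscr H$ is a pair of maps $c\mapsto c'\in\mathscr H$ and $P\mapsto P'$ such that

$$d_P(c_1,c_2)=d_{P'}(c_1',c_2')\qquad\text{for all }P\in\mathscr P,\ c_1,c_2\in\mathscr C .$$

The maps form a *model of order $k$* if $(I_{c_1},\dots,I_{c_k})$ under $P$ always has the same law as $(I_{c_1'},\dots,I_{c_k'})$ under $P'$. Models of order $k\ge2$ are isometric. By the VC dimension of a model we mean that of $\mathscr H$.

In Section II we construct one unlearnable problem that has an isometric model of VC dimension two, and models of finite VC dimension of every order. A version of it occurs inside every class of infinite VC dimension. In Section III we show that an isometric model of VC dimension one, or of finite Littlestone dimension, does force a countable problem to be learnable.

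The closest earlier work is that of Blanchard, Cohen, and Kontorovich [10], on uniform convergence of empirical means for a countable class under one measure. They prove that integrability of $N(\cdot,\mathscr C,P)$ suffices, and use tree-structured measures to show that this is the best covering condition. They also give two measures with equal moments up to order three, only one of which has uniform convergence, and conjecture that such pairs exist for every order. Both members of their pair are learnable, and neither has an isometric model of finite VC dimension. Their conjecture follows from our Lemma 1, as we remark at the end of Section II.

## II. A Counterexample

We start with a moment matching lemma, of a kind familiar from lower bounds for estimating support size [11].

*Lemma 1:* For each integer $s\ge1$ and each $\eta\in(0,1)$ there are $\lambda\in(0,\eta]$ and random variables $\Lambda,\Lambda'$ in $[0,1]$ such that

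$$E\Lambda^j=E\Lambda'^j\quad(1\le j\le s),\qquad \Pr(\Lambda=\lambda)\ge1-\eta,\qquad \Pr(\Lambda'=0)\ge1-\eta .$$

*Proof:* Let $L_0,\dots,L_s$ be the Lagrange basis polynomials for the nodes $0,1/s,\dots,1$. The positive measures

$$\delta_\lambda+\sum_iL_i(\lambda)^-\,\delta_{i/s}\qquad\text{and}\qquad\sum_iL_i(\lambda)^+\,\delta_{i/s}$$

give the same integral to every polynomial of degree at most $s$. In particular they have equal mass. As $\lambda\to0$, $L_0(\lambda)\to1$ and the other $L_i(\lambda)$ tend to $0$. Take $\lambda$ small and normalize. □

We build a tree with finite levels $V_0,V_1,\dots$, where $V_0$ consists of the root. The parameters below depend on the level $s$, which we suppress. Given $V_{s-1}$, put $m=|V_{s-1}|$ and $\eta=1/(4sm)$, and take $\lambda,\Lambda,\Lambda'$ from Lemma 1. Choose an integer $a\ge1/(\lambda\eta^2)$ and a prime $q>2^{ma}$. Let

$$W=V_{s-1}\times\{1,\dots,a\},\qquad V_s=W\times\mathbb F_q .$$

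The parent of $((v,i),b)$ is $v$. The children of $v$ form the *fiber* $F_v$, and the sets $\{w\}\times\mathbb F_q$, $w\in W$, are *columns*. Fix injections $\iota:W\to\mathbb F_q$ and $\tau:2^W\to\mathbb F_q$. Set

$$\mu_j=E\Lambda^j,\quad \pi=\frac{\mu_1}{q},\quad \xi=\frac{\mu_1-\mu_2}{q^2},\quad \gamma=\pi^2+\xi,\quad M=1+m\gamma .$$

Since $\mu_1=E\Lambda'\le\eta$ and $\mu_1^2\le\mu_2\le\mu_1$,

$$0\le\xi\le\gamma\le\mu_1/q^2\le\pi\le\eta\le1/4. \tag{4}$$

For $p\in V_s$, generate a random set $Z\subset V_s$ in four steps, using fresh randomness in each.

1. Draw independent copies $\Lambda_v$ of $\Lambda$, for $v\in V_{s-1}$. Given these, put each $(v,i)\in W$ into a set $S$ independently with probability $\Lambda_v$. Choose $g:W\to\mathbb F_q$ uniformly, and let $G=\{(w,g(w)):w\in S\}$.
2. Let $B=G$ with probability $1/M$, and $B=F_v$ with probability $\gamma/M$ for each $v\in V_{s-1}$.
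3. Pass to $B\cup\{p\}$ or $B\setminus\{p\}$, with equal probabilities.
4. Let $Z$ be the resulting set or its complement in $V_s$, with equal probabilities.

Let $\mathscr X=\{(s,Z):s\ge1,\ Z\subset V_s\}$, a countable set, and let $Q_p$ be the law of $(s,Z)$. Let $\mathscr P_k$ consist of the finite convex combinations of the $Q_p$ with $p$ at level $k$ or deeper, and put $\mathscr P=\mathscr P_1$. Finally, take a countable set $\Theta$ of infinite branches $\theta=(\theta_s)_{s\ge0}$ such that every node lies on one of them. Define

$$c_\theta=\{(s,Z):\theta_s\in Z\},\qquad \mathscr C=\{c_\theta:\theta\in\Theta\}.$$

*Theorem 1:*

(a) $(\mathscr C,\mathscr P)$ is not PAC learnable. Indeed, for all $n,k\ge1$, all $\epsilon<1/2$, and every rule $T^n$, even a randomized one with values outside $\mathscr C$,

$$\sup_{P\in\mathscr P_k,\ c\in\mathscr C}\Pr\{d_P(c,T^n(\mathscr D_n(c)))>\epsilon\}=1 .$$

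(b) $(\mathscr C,\mathscr P)$ has a model of order three, and hence an isometric model, of VC dimension at most two. In particular, $\sup_{P\in\mathscr P}N(\epsilon,\mathscr C,P)=O(\epsilon^{-2})$.

(c) For every $k$, $(\mathscr C,\mathscr P)$ has a model of order $k$ of finite VC dimension, and $(\mathscr C,\mathscr P_k)$ has one of VC dimension at most $2+\log_2(k+2)$.

*Proof of (a):* As in [4], we choose the target and the measure together at random. Hiding a fair coin among rare events is also the device of [5], [7]. Distances between laws are in total variation.

Fix $v\in V_{s-1}$, choose $p$ uniformly in $F_v$, and then generate $Z$. We claim that

$$\text{the law of }(Z,I_Z(p))\text{ is within }1/s\text{ of }\nu_s\otimes\mathrm{Bernoulli}(1/2), \tag{5}$$

where $\nu_s$, the law of $G$ after a random complementation, does not depend on $v$.

By (4), $B=G$ except with probability at most $m\eta$, and $G\setminus\{p\}=G$ except with probability $\pi\le\eta$. To treat $G\cup\{p\}$, condition on all the variables $\Lambda_u$ and suppose that $\Lambda_v=\lambda$, which fails with probability at most $\eta$. Write $p=(w,b)$, and obtain $G^+$ from $G$ by replacing its content in column $w$ by $\{p\}$. Then $G^+=G\cup\{p\}$ except with probability at most $\lambda\le\eta$.

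Given $w$, the law of $G^+$ is that of $G$ conditioned on $w\in S$. After averaging over $w$, its density with respect to the law of $G$ is $|G\cap F_v|/(a\lambda)$. Since $|G\cap F_v|$ is binomial with parameters $a,\lambda$, the two laws are within $(a\lambda)^{-1/2}\le\eta$.

Thus, after step 3, the set and the indicator of $p$ have a joint law within $(m+3)\eta\le1/s$ of that of $G$ and an independent fair bit. Applying step 4 to both laws gives (5).

Now let $R\ge k$. Choose a path $p_1,\dots,p_{2R}$ from the root by repeatedly passing to a uniformly chosen child. Let $c$ be the concept of a branch through $p_{2R}$, and let

$$P=\frac1R\sum_{s=R+1}^{2R}Q_{p_s}\in\mathscr P_k .$$

Draw $n+2$ labeled examples. Their levels are independent of the path, and are distinct except with probability at most $(n+2)^2/(2R)$.

Condition on distinct levels, and expose the examples in increasing order of level. Given $p_1,\dots,p_{s-1}$ and the examples of level less than $s$, the node $p_s$ is uniform in $F_{p_{s-1}}$. By (5) and successive coupling, the examples have a joint law within $(n+2)/R$ of one in which the labels are independent fair bits, independent of the points.

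Let $h$ be the output of the rule on the first $n$ examples. Put $\sigma_i=1$ if $h$ classifies the $i$th example correctly, and $\sigma_i=-1$ otherwise. With independent fair labels, $\sigma_{n+1}\sigma_{n+2}$ has mean zero. Therefore

$$E\big[(1-2d_P(c,h))^2\big]=E[\sigma_{n+1}\sigma_{n+2}]\le\frac{(n+2)^2}{2R}+\frac{2(n+2)}R .$$

Some fixed path satisfies the same bound. For that path, Markov's inequality bounds $\Pr\{d_P(c,h)\le\epsilon\}$ by the right side divided by $(1-2\epsilon)^2$. Let $R\to\infty$. □

In (b) and (c), the model is the restriction of $\mathscr C$ to a subset of $\mathscr X$. It suffices to construct a measure $Q_p'$ on that subset for each $p$. We then fix a representation of each $P$ as a mixture of the $Q_p$, and let $P'$ be the same mixture of the $Q_p'$.

To bound VC dimensions, consider points $(s_1,Z_1),\dots,(s_d,Z_d)$ with largest level $s$, and identify each $Z_i$ with its set of descendants in $V_s$. The points are shattered exactly when all $2^d$ Boolean atoms of these sets are nonempty. This is unaffected by complementing any $Z_i$. Note also that sets of level less than $s$ are unions of fibers.

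*Proof of (b):* Fix $p\in V_s$. A set *separates* two nodes if it contains exactly one of them. Under $Q_p$, the node $p$ is separated from any other node with probability $1/2$. For distinct $u,u'\ne p$, the probability of separation is $1/M$ times

$$\begin{cases}2\pi&\text{in the same column},\\ 2(\pi-\mu_2/q^2)&\text{in different columns of one fiber},\\ 2(\pi-\pi^2)+2\gamma=2(\pi+\xi)&\text{in different fibers}.\end{cases} \tag{6}$$

A *line* is a set $\{(w,\alpha+\beta\iota(w)):w\in\{v\}\times\{1,\dots,a\}\}$, with $v\in V_{s-1}$ and $\alpha,\beta\in\mathbb F_q$. Every node lies on $q$ lines, and two nodes in different columns of a fiber lie on exactly one. Assign

- weight $\mu_1/q^2$ to $A\setminus\{p\}$, for each line $A$;
- weight $\xi$ to $A\setminus\{p\}$, for each column $A$;
- weight $M/2-\pi-\xi$ to $\{p\}$.

These weights are nonnegative by (4). Those of the first two kinds sum to $m\mu_1+ma\xi\le2m\eta\le M/2$. We may therefore give $\varnothing$ the weight that makes the total equal to $M$.

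The sets containing a given $u\ne p$ have total weight $\pi+\xi$, and none contains $p$. So the weight separating $u$ from $p$ is $M/2$. In the three cases of (6), the sets containing both $u$ and $u'$ have weight $\xi$, $\mu_1/q^2$, and $0$. Subtracting twice these numbers from $2(\pi+\xi)$ gives exactly (6).

Draw a set with probabilities proportional to the weights, and apply step 4. This defines $Q_p'$, which has the same separation probabilities as $Q_p$. Encode membership of nodes by signs $\pm1$. Under both measures, products of one or three signs have mean zero, by step 4. The mean of a product of two signs is determined by the separation probability. These means determine the joint law of any three signs, so the model has order three.

Suppose three points in the union of the supports of the $Q_p'$ are shattered. After complementing, each $Z_i$ is empty, a singleton, or a line or column with at most one node deleted. A set of the largest level lies in one fiber, so it is contained in or disjoint from any set of smaller level. Hence all three levels are equal.

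Shattering now requires $|Z_1\cap Z_2|\ge2$ and $|Z_1\setminus Z_2|\ge2$. By the first inequality, $Z_1$ and $Z_2$ come from the same line or column. But then $|Z_1\setminus Z_2|\le1$, a contradiction. The covering bound follows from (3). □

*Proof of (c):* Let $s\ge k$. We replace $G$ by a random set $G'$ with the same law on every $k$ nodes, and leave steps 2–4 unchanged. These steps preserve equality of the laws on any given set of nodes.

Put $\rho=\Pr(\Lambda'\ne0)$, so that $0<\rho\le\eta$. For $J\subset V_{s-1}$ with $|J|\le k$, define

$$\omega(J)=\sum_{\substack{J\subset I\subset V_{s-1}\\|I|\le k}}(-1)^{|I\setminus J|}\rho^{|I|}=\rho^{|J|}\sum_{i=0}^{k-|J|}\binom{m-|J|}{i}(-\rho)^i .$$

Since $m\rho\le1$, the terms of the last sum are nonincreasing in absolute value, so $\omega(J)\ge0$. Möbius inversion gives $\sum_{J\supset I}\omega(J)=\rho^{|I|}$ for $|I|\le k$. In particular, $\omega$ is a probability distribution.

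Draw $J$ from $\omega$. For $v\in J$, draw $\Lambda_v$ independently from the law of $\Lambda'$ given $\Lambda'\ne0$. For $v\notin J$, put $\Lambda_v=0$. Form $S'$ from these variables as in step 1. Suppose $U\subset W$ has at most $k$ elements, of which $j_v$ have first coordinate $v$. By Lemma 1,

$$\Pr(U\subset S')=\prod_{v:\,j_v>0}\rho\,E[\Lambda'^{j_v}\mid\Lambda'\ne0]=\prod_{v:\,j_v>0}\mu_{j_v}=\Pr(U\subset S). \tag{7}$$

Next we use the polynomial construction of $k$-wise independent variables [12], with a leading coefficient that records $S'$. For independent uniform $\alpha_0,\dots,\alpha_{k-1}\in\mathbb F_q$, let

$$f(t)=\tau(S')t^k+\sum_{j<k}\alpha_jt^j,\qquad G'=\{(w,f(\iota(w))):w\in S'\}.$$

Given $S'$, the values of $f$ at any $k$ or fewer distinct arguments are independent and uniform. By (7), any set of at most $k$ nodes is therefore contained in $G$ and in $G'$ with the same probability. Inclusion–exclusion gives the required equality of laws.

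Every value of $G'$ meets at most $k$ fibers. Moreover, $f$ determines $S'$ and hence $G'$. So distinct values of $G'$ come from distinct polynomials, and share at most $k$ nodes.

Up to complementation, each set used in the model differs in at most one node from a *base*. Bases are of two kinds: values of $G'$, and fibers. Suppose $d\ge2$ points are shattered, with largest level $s$, and undo the complementations.

First suppose that two sets $Z_1,Z_2$ of level $s$ have bases of the same kind. If the bases differ, then $|Z_1\cap Z_2|\le k+2$. If they coincide, then $|Z_1\setminus Z_2|\le2$. Each of $Z_1\cap Z_2$ and $Z_1\setminus Z_2$ contains $2^{d-2}$ nonempty atoms, so $2^{d-2}\le k+2$.

Otherwise, at least $d-2$ of the sets have level less than $s$. They are unions of fibers, and must realize all their patterns on a set of level $s$, which meets at most $k+1$ fibers. Again $2^{d-2}\le k+2$.

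This proves the assertion for $\mathscr P_k$. For $\mathscr P$, take $Q_p'=Q_p$ at the levels $s<k$. This adds finitely many points, so the VC dimension stays finite. □

*Corollary 1:* Every class $\mathscr H$ of infinite VC dimension has a countable subclass $\mathscr C^*$ and a convex class $\mathscr P^*$ of finitely supported measures with the following properties. The problem $(\mathscr C^*,\mathscr P^*)$ is not PAC learnable, it has models of finite VC dimension of every order, and it has an isometric model of VC dimension at most three.

*Proof:* Call the restriction of $\mathscr C$ to the points of level at most $j$ the *$j$th block*. Call a set of points $Y$ and a class $\mathscr G\subset\mathscr H$ a *rich pair* if $\mathscr G$ has infinite VC dimension on $Y$. We use Sauer's lemma (see [2]): a class of VC dimension $d$ has at most $\sum_{i\le d}\binom ti$ traces on $t$ points. By this lemma and the pigeonhole principle, if either member of a rich pair is split into finitely many parts, some part still gives a rich pair.

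Start with the whole space and $\mathscr H$. At stage $j$, given a rich pair $(Y,\mathscr G)$, take a large finite $Y_0\subset Y$ shattered by a finite $\mathscr G_0\subset\mathscr G$. Split $Y\setminus Y_0$ according to membership in the sets of $\mathscr G_0$, and split $\mathscr G$ according to traces on $Y_0$. Retain a rich pair $(Y',\mathscr G')$ for the next stage.

On a subset $Y_1$ containing at least half of $Y_0$, the indicators of all members of $\mathscr G'$ equal one constant $\alpha_j$. Each member of $\mathscr G_0$ has a constant indicator on $Y'$. For one value $\beta_j$ of that constant, the corresponding members realize at least half of the subsets of $Y_1$. If $Y_0$ is large enough, Sauer's lemma shows that they shatter enough points of $Y_1$ to contain a copy of the $j$th block. Select such a copy.

Keep an infinite subsequence of the copies on which $(\alpha_j,\beta_j)$ equals a fixed pair $(\alpha,\beta)$. Let $\mathscr C^*$ consist of their concepts, and let $\mathscr P^*$ be the convex hull of the copies of the measures $Q_p$. The proof of Theorem 1(a) applies within any block with $j\ge2R$. Transfer the measures $Q_p'$ to each copy. They still form models, since concepts from other blocks are constant there.

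A concept equals $\alpha$ on earlier blocks and $\beta$ on later ones. So if it differs from $\alpha$ at a point of one block, it equals $\beta$ on all later blocks. Every shattered set therefore lies in one block, where at most two traces have been added. The VC dimensions thus remain finite. For the model in (b), four points carry at most $11+2<16$ traces. □

*Remark:* Lemma 1 also proves the conjecture of [10]. Apply it for each $s$ with $\eta=2^{-s}$, obtaining $\lambda_s,\Lambda_s,\Lambda_s'$. Form a binary sequence from independent groups, where group $s$ consists of $\lceil s\lambda_s^{-s}\rceil$ bits that are independent Bernoulli$(\Lambda_s)$ given $\Lambda_s$. For $s\ge n$, with probability at least $1-n2^{-s}-e^{-s}$, some bit of group $s$ equals $1$ in all of $n$ samples, although its mean is at most $2^{-s}$. Thus uniform convergence fails. Replacing $\Lambda_s$ by $\Lambda'_s$ for $s\ge k$ preserves all moments of order at most $k$. By the Borel–Cantelli lemma, the new law is carried by the countable set of finitely supported sequences, so its empirical measures converge in total variation.

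## III. Models That Imply Learnability

In this section we use the rule that returns the first concept, in a fixed enumeration, consistent with the data. To prove (1), it suffices to bound, uniformly over finite subclasses $\mathscr F$, the probability that some consistent member of $\mathscr F$ has error greater than $\epsilon$. One then lets $\mathscr F$ increase to the whole class.

*Theorem 2:* A countable problem is PAC learnable if it has either

(a) an isometric model of VC dimension at most one, or

(b) a model of order $k$ and VC dimension $d$, with $2^{d+1}\le k$.

*Proof:* (a) We use the known tree structure of classes of VC dimension one [13]. Fix $c_0\in\mathscr F$. For a point $x$ of the model, let $\mathscr F_x=\{c\in\mathscr F:x\in c'\triangle c_0'\}$. Any two sets $\mathscr F_x,\mathscr F_y$ are nested or disjoint, since otherwise $\{x,y\}$ would be shattered. Hence $\mathscr F$ can be listed as $c_1,c_2,\dots$ so that every $\mathscr F_x$ is an interval. Each $x$ then belongs to at most two of the sets $c_i'\triangle c_{i+1}'$. By isometry,

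$$\sum_id_P(c_i,c_{i+1})\le2 .$$

Cut the list into at most $1+4/\epsilon$ runs, within each of which these distances sum to less than $\epsilon/2$. The members of a run agree outside a set of probability less than $\epsilon/2$. If one of them has error greater than $\epsilon$, then all of them err on a common set of probability greater than $\epsilon/2$. The probability of failure is therefore at most $(1+4/\epsilon)e^{-n\epsilon/2}$.

(b) Fix $P$, and delete from the space all $P$-null Boolean atoms of $k$-tuples of concepts. There are countably many, so a set of full measure remains. Any pattern of at most $k$ concepts at a remaining point has positive probability, and so occurs in the model. If $2^{d+1}$ concepts shattered $d+1$ remaining points, their images would thus shatter $d+1$ points of the model. Hence the class has VC dimension at most $d$ on a set of full measure. For a countable class of VC dimension at most $d$, consistent rules satisfy (1) with $n$ depending only on $d,\epsilon,\delta$ [2]. □

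Let $d(k)$ be the least VC dimension of a model of order $k$ of an unlearnable countable problem. Theorems 1 and 2 give

$$d(2)=d(3)=2,\qquad\lfloor\log_2k\rfloor\le d(k)\le2+\log_2(k+2).$$

We do not know the exact value for $k\ge4$.

We now relax isometry to an inequality. Say that $\mathscr H$ *dominates* a problem if, for each of its measures $P$, there are a probability measure $P'$ and a map $c\mapsto c'\in\mathscr H$, both possibly depending on $P$, such that

$$d_P(c_1,c_2)\le d_{P'}(c_1',c_2')^{1/2}=\|I_{c_1'}-I_{c_2'}\|_{L^2(P')}\qquad\text{for all }c_1,c_2 . \tag{8}$$

Every isometric model satisfies (8).

Recall the Littlestone dimension [14]. Every nonempty class has dimension at least $0$. A class has dimension at least $l+1$ if, for some point $x$, the concepts containing $x$ and those omitting $x$ both form classes of dimension at least $l$. Thus dimension at least $l$ is witnessed by $2^l$ concepts. The Littlestone dimension is at least the VC dimension.

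*Theorem 3:* Every countable problem dominated by $\mathscr H$ is PAC learnable if and only if $\mathscr H$ has finite Littlestone dimension.

The proof uses a metric form of the splitting argument behind the algorithm of [14].

*Lemma 2:* For each $\ell\ge1$ there is $A<\infty$ with the following property. Under any $P$, a nonempty finite class of Littlestone dimension at most $\ell$ is the vertex set of a rooted tree of depth at most $\ell$ with

$$\sum_{\text{edges }\{h,h'\}}d_P(h,h')^{r}\le A,\qquad r=\ell^2+1 .$$

*Proof:* We show by induction on $l\le\ell$ that a class $\mathscr F$ of dimension at most $l$ and diameter $\Delta$ has a tree of depth at most $l$ with sum at most $A_l\Delta^{r-l\ell}$. Here $A_l$ depends only on $l$ and $\ell$, and is nondecreasing in $l$. For $l=0$ the class has one member. In the induction step we may assume that the dimension is exactly $l\ge1$.

Among subclasses of dimension $l$, choose $\mathscr F_0$ of least diameter, and take $h_0\in\mathscr F_0$ as the root. If $\mathscr F_1\subset\mathscr F$ has dimension $l$, then

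$$d_P(h_0,h)\le2^{l+1}\operatorname{diam}\mathscr F_1\qquad\text{for all }h\in\mathscr F_1. \tag{9}$$

To see this, take $2^l$ witnesses in each of $\mathscr F_0$ and $\mathscr F_1$. Outside a set of probability at most $2^{l+1}\operatorname{diam}\mathscr F_1$, the former all agree with $h_0$ and the latter all agree with $h$. If (9) failed, some point of $h_0\triangle h$ would separate the two groups, and $\mathscr F$ would have dimension at least $l+1$.

Attach the other concepts at distance zero from $h_0$ directly to $h_0$. For $j\ge1$, use (3) to partition the shell $\{h\in\mathscr F:2^{-j}<d_P(h_0,h)\le2^{1-j}\}$ into at most $(60\cdot2^{j+\ell+1})^\ell$ cells of diameter at most $2^{-j-\ell-1}$. By (9), each cell has dimension less than $l$. Give it a tree by induction, and join the root of that tree to $h_0$.

Only shells with $2^{-j}<\Delta$ occur, so the resulting sum is at most

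$$\sum_{j:\,2^{-j}<\Delta}(60\cdot2^{j+\ell+1})^\ell\,(2^r+A_{l-1})\,2^{-j(r-(l-1)\ell)} .$$

Since $r-l\ell\ge1$, this geometric series is at most $A_l\Delta^{r-l\ell}$ for a suitable $A_l$. □

*Proof of Theorem 3:* Suppose $\mathscr H$ has Littlestone dimension at most $\ell$, where $\ell\ge1$. Fix $P$, a target $c$, and a finite subclass $\mathscr F$ of a dominated problem. Apply Lemma 2 to the image of $\mathscr F$ under $P'$. Transfer the tree to one preimage of each vertex, and attach the other preimages by edges of length zero. By (8), there is an integer $K$, depending only on $\ell$, such that this tree on $\mathscr F$ has depth at most $K$ and

$$\sum_{\text{edges }\{h,h'\}}d_P(h,h')^K\le K. \tag{10}$$

The next step is a version, uniform in $P$, of the sufficient condition in [10, Theorem 5]. Let $0<\epsilon<1$ and $\rho=\epsilon/(8eK)$. Call an edge *short* if its length is at most $\rho$. Mark the root and the child endpoint of every edge that is not short. By (10), at most $1+K\rho^{-K}$ vertices are marked.

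Suppose $h$ is consistent and $d_P(h,c)>\epsilon$. It is joined to a marked vertex $g$ by at most $K$ short edges, so $d_P(g,c)>\epsilon/2$. Every sample point in $g\triangle c$ lies in the symmetric difference associated with one of those edges. Consequently, either $g\triangle c$ contains fewer than $n\epsilon/4$ sample points, or the symmetric difference of some short edge contains at least $t=\lceil n\epsilon/(4K)\rceil$ of them.

By Chernoff's bound, the first alternative occurs for some marked $g$ with $d_P(g,c)>\epsilon/2$ with probability at most $(1+K\rho^{-K})e^{-n\epsilon/16}$. For an edge of length $x\le\rho$, and $t\ge K$, the second has probability at most

$$\binom ntx^t\le\Big(\frac{enx}t\Big)^t\le\Big(\frac x{2\rho}\Big)^t\le2^{-t}\Big(\frac x\rho\Big)^K .$$

By (10), these probabilities sum to at most $2^{-t}K\rho^{-K}$. Both bounds tend to zero as $n\to\infty$, uniformly in $P$, $c$, and $\mathscr F$. This proves learnability.

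Conversely, suppose the dimension is infinite. By a theorem of Shelah (see [15]), for every $t$ there are points $x_1,\dots,x_t$ and concepts $h_1,\dots,h_t\in\mathscr H$ such that $x_i\in h_j$ exactly when $i<j$. We show that $\mathscr H$ dominates the problem of Theorem 1.

Given $P\in\mathscr P$, take the deepest level occurring in its representation as a mixture. List that level as $u_1,\dots,u_t$ so that the descendants of each earlier node are consecutive. Put $c_\theta'=h_j$ when $\theta$ passes through $u_j$, and regard $x_i$ as the gap between $u_i$ and $u_{i+1}$.

Let $Q_p$, with $p\in V_s$, be a component of $P$. The nodes of $V_s$ divide the list into intervals. Let $Q_p'$ spread mass $1/2$ evenly over the gaps between these intervals, and a further mass $1/2$ evenly over the one or two gaps bordering the interval of $p$. There are three cases for a pair of branches.

- If they agree at level $s$, their $Q_p$-distance is zero.
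- If exactly one passes through $p$, their $Q_p$-distance is $1/2$, and the $Q_p'$-distance of their images is at least $1/4$.
- Otherwise, (4) and (6) bound their $Q_p$-distance by $4\pi\le1/q$. The $Q_p'$-distance of their images is at least $1/(2maq)\ge1/q^2$.

Thus (8) holds for each component, and by concavity of the square root it holds for $P$ and the corresponding mixture $P'$. By Theorem 1(a), the dominated problem is not PAC learnable. □
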